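# On the Complexity of Degree-Constrained Network Design Problems with Monotone Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an integer $k\ge3$ and a nondecreasing function $f$. We study the optimization of a nonnegatively weighted sum of the values of $f$ at the leaf-to-leaf distances, over trees whose internal vertices have degree $k$. Minimization is polynomial if $f$ is constant, or if $k=3$ and $f$ is constant on $\{3,4,\dots\}$. We prove that it is strongly $\mathcal{NP}$-hard in every other case. We also prove that maximization is strongly $\mathcal{NP}$-hard whenever $f$ is not constant on $\{5,6,\dots\}$. Both proofs use polynomial-time Turing reductions. They remove the growth assumptions of Catanzaro, Joret, Pierre, and Pisanu and answer their question on exponential objectives. Finally, for every strictly increasing $f$, the all-pairs spanning tree version is strongly $\mathcal{NP}$-hard on complete graphs with edge weights 1 and 2.

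**KEYWORDS** network design, degree-constrained trees, Kraft equality, complexity dichotomy.

## 1 | INTRODUCTION

In the *Network Design Problem (NDP)*, one selects a subnetwork of a graph, within a budget, so that the total distance between vertices is smallest. Johnson et al. [1] proved it $\mathcal{NP}$-hard even for spanning trees. Communication networks and phylogenetics lead to versions with prescribed degrees and with costs that are nonlinear in the distances.

Let $\Theta^k$ be the set of trees whose internal vertices all have degree $k\ge 3$. A *$\Gamma$-tree* is a member of $\Theta^k$ whose leaves are the *items* of a set $\Gamma$. We write $\tau^T_{ij}$ for the number of edges on the path from $i$ to $j$ in $T$, and $L^w_T(i,j)$ for its length under edge weights $w$. For a fixed real-valued function $f$, Catanzaro, Joret, Pierre, and Pisanu [2] considered the following problems.

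**Problem 1** (The $(k,f)$-NDP). Given a graph with positive edge weights $w$, find a spanning tree $T\in\Theta^k$ minimizing $\sum_{\{u,v\}}f(L^w_T(u,v))$.

**Problem 2** (The Min- and Max-$(k,f(\tau))$-NDP). Given $\Gamma$ and weights $d_{ij}\ge0$ on its pairs, find a $\Gamma$-tree $T$ minimizing, respectively maximizing, $\sum_{\{i,j\}}d_{ij}f(\tau^T_{ij})$.

They proved strong $\mathcal{NP}$-hardness for $f(x)=x$ and extended hardness to the functions in Table 1. They left open the maximization problem with $f(x)=\beta^x$, $\beta>1$, for which their construction has exponential size. Earlier, Mirzaei [3] had treated linear minimization for $k=3$. Fiorini and Joret [4] and Frohn [5] had treated the *Balanced Minimum Evolution Problem (BMEP)* and its fixed-tree version. More recently, Bentert et al. [6] proved hardness of a linear variant in which items also occupy internal vertices.

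**TABLE 1** Earlier hardness results.

| Problem | Objective | Reference |
|---|---|---|
| $(k,f)$-NDP | strictly increasing, $f(x)\ge ax$ with $a>0$ | [2] |
| Min-$(k,f(\tau))$-NDP | strictly increasing, $ax\le f(x)\le b^x$ with $a>0$ | [2] |
| Max-$(k,f(\tau))$-NDP | $f(x)=x^\alpha$, $\alpha\ge1$ | [2] |
| BMEP | minimization, $k=3$, $f(x)=2^{-x}$ | [4] |

**Contributions.** We show that no growth condition is needed, and we classify minimization for all nondecreasing $f$ (see Table 2). The results cover logarithms, bounded functions, and functions that grow faster than any exponential. We do not classify maximization for functions that are constant on $\{5,6,\dots\}$.

**TABLE 2** Strong $\mathcal{NP}$-hardness results proved here, for every fixed $k\ge3$.

| Problem | Objective | Reference |
|---|---|---|
| $(k,f)$-NDP on complete graphs with weights in $\{1,2\}$ | strictly increasing | Theorem 1 |
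| Min-$(k,f(\tau))$-NDP | nondecreasing, outside two polynomial cases | Theorem 2 |
| Max-$(k,f(\tau))$-NDP | nondecreasing, not constant on $\{5,6,\dots\}$ | Theorem 3 |
| Fixed-tree Min and Max | strictly monotone | Theorem 5 |

An arbitrary monotone function may behave differently at different scales. For each direction of Problem 2 we therefore give several constructions, and prove that at every input size at least one of them works.

## 2 | NOTATION AND DEFINITIONS

Set $q=k-1$. A rooted tree is *perfect of height $H$* if every internal vertex has $q$ children and every leaf has depth $H$. The tree $B_H\in\Theta^k$ is defined in the same way, except that its root has $k$ children. Two leaves at distance 2 are *siblings*.

Root a tree of $\Theta^k$ at a leaf $z$, and let $y$ be a vertex of depth $j\ge1$. *Kraft's equality* states that
$$\sum_{x\text{ leaf of the subtree at }y}q^{-\tau_{zx}}=q^{-j}.\tag{1}$$

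Unspecified weights are zero, and a *padding item* has only zero weights. We use the following $\mathcal{NP}$-complete problem [7].

**Problem 3.** Decide the satisfiability of a CNF formula $\varphi$ in which each clause has three distinct variables and each literal occurs exactly twice.

We call a problem *strongly $\mathcal{NP}$-hard* if an $\mathcal{NP}$-complete problem can be solved in polynomial time with an oracle that returns optimal trees for instances with polynomially bounded integer weights.

Our constructions depend on $f$ only through a constant number of polynomially bounded integer parameters. The reduction tries all their values, attempts to read a certificate from each returned tree, and accepts only if it finds a valid one. Thus **it suffices to show that, for a yes-instance, some choice of parameters makes every optimal tree yield a certificate**. The reduction never evaluates $f$. We assume throughout that the input is larger than a constant depending on $k$ and $f$.

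## 3 | ON THE $\mathcal{NP}$-HARDNESS OF THE $(k,f)$-NDP

**Theorem 1.** *For every $k\ge3$ and every strictly increasing $f$, the $(k,f)$-NDP is strongly $\mathcal{NP}$-hard on complete graphs with weights in $\{1,2\}$, and hence on metric instances.*

We use two published results.

- For a fixed connected graph on at least three vertices, it is $\mathcal{NP}$-complete to decide whether an input graph is spanned by disjoint copies of it [8].
- Among trees with a given degree sequence, the greedy tree has the most vertex pairs at distance at most $j$, for every $j$ [9]. The greedy tree is built breadth-first with the largest degrees first, so $B_H$ is greedy.

*Proof.* Let $J$ be a graph on $km$ vertices, to be spanned by disjoint stars $K_{1,q}$. Take the least $H\ge3$ with $q^{H-2}\ge m$. In one branch of the root of $B_H$, delete $m$ vertices of depth $H-1$ together with their children. Add $J$, and join the parents of these $m$ vertices to all vertices of $J$. Call the result $G_1$. Give its edges weight 1 and all other pairs weight 2.

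Every feasible tree $T$ has the degree sequence of $B_H$, so
$$\sum f(L^w_T(u,v))\ge\sum f(\tau^T_{uv})\ge\sum f(\tau^{B_H}_{uv}).$$
Equality throughout forces $T\subseteq G_1$ and $T$ to have diameter at most $2H$. Counting vertices then gives $T\cong B_H$. Hence the optimal trees are the spanning copies of $B_H$ in $G_1$, whenever such a copy exists.

A star partition of $J$ gives such a copy. Conversely, the two untouched branches force every copy to have the original root. The only vertices of $G_1$ within distance $H-2$ of this root are the original ones. By counting, they are exactly the vertices of depth at most $H-2$ in the copy. The copy partitions the remaining vertices into stars $K_{1,q}$. No edge joins $J$ to another remaining vertex, so these stars partition $J$. □

## 4 | ON THE $\mathcal{NP}$-HARDNESS OF THE MIN-$(k,f(\tau))$-NDP

**Theorem 2.** *Let $k\ge3$ and let $f:\{2,3,\dots\}\to\mathbb R$ be nondecreasing. The Min-$(k,f(\tau))$-NDP is solvable in polynomial time if $f$ is constant, or if $k=3$ and $f$ is constant on $\{3,4,\dots\}$. Otherwise it is strongly $\mathcal{NP}$-hard.*

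Constant $f$ is trivial. If $f(2)<f(3)=f(4)=\cdots$, the task is to maximize the total weight of sibling pairs.

- For $k=3$ and $|\Gamma|\ge4$, sibling pairs form a matching, and the pairs of any matching can all be made siblings. A maximum-weight matching solves the problem.
- For $k\ge4$, give weight 1 to the edges of a graph on $qm$ vertices, with $m\ge2$. Add padding so that some $\Gamma$-tree has $m$ disjoint groups of $q$ siblings. A leaf has at most $q-1$ siblings, so weight $m\binom q2$ is attained exactly when the graph is spanned by disjoint copies of $K_q$. Hardness follows from [8].

From now on, $f$ is not constant on $\{3,4,\dots\}$.

We encode $\varphi$ as in the graph balancing reduction of Ebenlendr et al. [10]. There is a *site* for each literal and each clause. Each variable $x$ has two *twin tokens*, both with list $\{x,\bar x\}$. Each occurrence of a literal in a clause has one token, whose list consists of these two sites. A *placement* sends every token to a site in its list, keeps twins together, and sends at most two tokens to each site.

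Placements exist exactly when $\varphi$ is satisfiable: twins fill the false literals, and each clause must send a token to a true literal. Add unused sites until their number is a power $m=q^r$ that is at least the number of tokens.

**A fixed tree.** We first encode placements when the topology is given.

**Proposition 1.** *Suppose $q^\ell>2m+2$ and $f(2\ell+2)>f(2\ell)$. Let $T$ be a perfect tree of height $H>\ell+r$, or the tree $B_H$. There are items and integer weights, polynomially bounded in $q^\ell$, with the following properties whenever a placement exists. Every cheapest assignment of the items to the leaves of $T$ yields a placement, and some assignment keeps all pairs of positive weight within distance $2(\ell+r)$.*

*Proof.* Identify the sites with the leaves of a perfect tree of height $r$, and let $\operatorname{lev}(u,v)$ be half their distance there. The items are the tokens, padding, and, for each site $v$, a center $z_v$ with $q^\ell-3$ private items. The weights are:

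- 1 between twins, and between a token and each center in its list;
- $w_2(r+1-\operatorname{lev}(u,v))$ between $z_u$ and $z_v$;
- $w_1$ between a center and each of its private items.

Here $w_2$ exceeds the total weight of the first kind, and $w_1$ exceeds the total weight of the first two kinds.

An *$i$-block* is the set of leaves below a vertex of height $i$. Let $S_i$ be the total weight of the pairs lying in a common $i$-block. Up to an additive constant, the cost is
$$-\sum_{i=1}^{H-1}\bigl(f(2i+2)-f(2i)\bigr)S_i .$$

Given a placement, define an assignment $\pi$ as follows. Each site receives an $\ell$-block, and these blocks are arranged inside one $(\ell+r)$-block according to $\operatorname{lev}$. The block of $v$ holds $z_v$ and its private items. Its two remaining leaves are siblings outside the $(\ell-1)$-block of $z_v$, and they hold the tokens placed at $v$, completed by padding. We claim that $\pi$ maximizes every $S_i$. This is clear for $i\ge\ell+r$.

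For $i<\ell$, the weight $w_1$ forces a maximizer to fill the $i$-block of each center with its private items. Only twin pairs can add to $S_i$, and under $\pi$ they all do.

For $\ell\le i<\ell+r$, a maximizer keeps each center in one $i$-block with all its private items. Since $(q^{i-\ell}+1)(q^\ell-2)>q^i$, a block holds at most $q^{i-\ell}$ centers. The $q^{i-\ell}-1$ centers of largest weight to $z_v$ are exactly those sharing its block under $\pi$. Hence $w_2$ forces the same partition of the centers as in $\pi$. Subject to this, $\pi$ is best possible, since it keeps twins together and puts each token with a center of its list.

A cheapest assignment therefore maximizes $S_\ell$. Its centers lie in distinct $\ell$-blocks, each with two leaves left for tokens. Twins share a block, and every token shares a block with a center of its list. This is a placement. □

**Choosing the scale.** Set
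$$M=m^4,\quad P=M^6,\quad W=M^{30},\quad\theta=1/W,\quad\eta=M^{-3},\quad R=160r,$$
so that $q^R=M^{40}$. Let $t$ be the least $j\ge3r$ with $f(j+1)>f(j)$, or $\infty$ if there is none. Put $D=7R+2r$ if $t<7R$, and $D=7R$ otherwise. Define
$$g(j)=c\max\{f(D)-f(j),0\},\qquad\psi(j)=q^jg(j),$$
where $c>0$ makes $\max_{j\ge2}\psi(j)=1$. Thus $g(j)\le q^{-j}$, and (1) gives
$$\sum_{x\ne z}g(\tau_{zx})\le1\quad\text{for every leaf }z.\tag2$$

The *gain* of $T$ is $G(T)=\sum d_{ij}g(\tau^T_{ij})$. Call $T$ *short* if all pairs of positive weight are within distance $D$. The cost of $T$ is at least $f(D)\sum d_{ij}-G(T)/c$, with equality for short trees. Therefore
$$G(T^*)\ge G(T_0)\quad\text{for every optimal }T^*\text{ and every short }T_0.\tag3$$

Let $a$ maximize $\psi(j)+\theta q^{-j}$ over $j\ge3$. The ratio $\psi(3)/\psi(2)$ is nondecreasing in $D$ and eventually positive, so it is bounded below by a positive constant. Hence
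$$\psi(a)\ge1/m,\qquad\psi(j)\le\psi(a)+\theta\quad(j\ge3).\tag4$$

**Proposition 2.** *If $a\ge3r$ and a placement exists, there is an instance whose optimal trees all yield placements.*

*Proof.* By (4), $\psi(a+1)<q\psi(a)$, so $f(a+1)>f(a)$ and $t\le a<D$. It follows that $t<7R$. Thus $\ell=\lfloor t/2\rfloor$ meets the hypotheses of Proposition 1, with $\ell+r<a-2$ and $2(\ell+r)\le D$.

Let $\alpha=\psi(a)+\theta q^{-a}$. For all $j\ge3$,
$$g(j)\le\alpha q^{-j}-\theta q^{-2j},\tag5$$
with equality at $j=a$. If (5) also holds for $j=2$, set $H=a-1$. Otherwise set $H=a-2$. In the latter case $\psi(2)+\theta$ exceeds both $\psi(3)$ and $\psi(a)$, which gives $g(2)-g(3)\ge q^{-2}(\psi(2)-\theta)/2\ge1/M$.

Take the set $\Gamma_0$ of $q^H$ items from Proposition 1. Add an item $z$ with the same weight to every item of $\Gamma_0$, larger than $4q^{2D}/\theta$ times the total weight inside $\Gamma_0$. If $H=a-2$, add $q-1$ more items, each with a weight to $z$ larger than $M$ times the total weight so far. A short tree is obtained by putting $\Gamma_0$ on a perfect subtree, with leaves at distance $a$ from $z$, and making the extra items siblings of $z$.

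By (3), the extra items, if present, are siblings of $z$ in every optimal tree. In both cases (5) therefore applies to all of $\Gamma_0$, and (1) gives $\sum_{x\in\Gamma_0}q^{-\tau_{zx}}=q^{H-a}$. Summing (5),
$$\sum_{x\in\Gamma_0}g(\tau_{zx})\le q^Hg(a)-\theta\sum_{x\in\Gamma_0}(q^{-\tau_{zx}}-q^{-a})^2 .$$
A nonzero square is at least $q^{-2D}/4$, so (3) forces $\tau_{zx}=a$ throughout $\Gamma_0$. Thus $\Gamma_0$ occupies a perfect subtree. Its assignment there is cheapest, and Proposition 1 applies. □

**Frames.** It remains to treat $a<3r$, in which case $g(a)\ge1/M$ by (4). We will give each site a neighborhood with room for exactly two tokens.

A *frame* is a tree of $\Theta^k$ rooted at a leaf, its *center*, with a second distinguished leaf, its *exit*, at depth at least $R$. The other leaves are *seats*. A *branch* is the subtree at a vertex off the center–exit path. For a seat $x$ of depth $j$, write $g_x=g(j)$. Given $\mu>0$, call $x$ *marked* if $g_x>\mu$, and put
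$$A(F)=\sum_{x\text{ seat}}g_x,\qquad\Lambda(F)=WA(F)+P\sum_{x\text{ marked}}(g_x-\mu).$$
Let $A^*$ and $\Lambda^*$ be the suprema over all frames. A frame is *good* if $\Lambda(F)>\Lambda^*-P\eta/3$.

**Proposition 3.** *There are $\mu\in[\frac1{4M},\frac1{2M}]$, $s\in\{2,\dots,4M\}$, and $\delta\in\{2,3\}$ such that $|g(j)-\mu|\ge\eta$ for all $j$, and every good frame has exactly $s$ marked seats, the closest two of which are at distance $\delta$.*

*Proof.* For $\mu$ in this interval, (2) allows at most $4M$ marked seats, and their depth is at most $\log_q(4M)<R$. As a function of $\mu$, $\Lambda^*$ is thus a maximum of affine functions with slopes $0,-P,\dots,-4MP$, so it has at most $4M$ breakpoints. Fewer than $M$ values of $g$ lie in the interval.

We can therefore choose a subinterval $[\mu-\eta,\mu+\eta]$ avoiding all these points. Let $-Ps$ be the slope there. Evaluating a frame $F$ with $s'$ marked seats at $\mu\pm\eta$ gives
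$$\Lambda^*-\Lambda(F)\ge P\eta\,|s'-s|.\tag6$$
In particular, good frames have $s$ marked seats.

Take two good frames, possibly two copies of one frame, and exchange branches rooted at the same depth. The sum of the two values is unchanged, so both new values exceed $\Lambda^*-2P\eta/3$. By (6), *branches of good frames rooted at the same depth have equally many marked seats.*

Every branch of a good frame rooted at depth $a$ contains a marked seat. Otherwise, replace it by one seat. By (1) and (4), $A$ drops by at most $\theta$, so $\Lambda$ rises by at least $P/(2M)-1>P\eta$, which is impossible.

Let $i\ge a\ge3$ be the largest depth of a marked seat in a good frame. Every branch rooted at depth $i$ in a good frame has exactly one marked seat, and so consists of that seat. Hence all seats of a branch rooted at depth at most $i$ are marked.

Consider two branches hanging from the center–exit path, rooted at depths 2 and 3. Either one of them contains marked siblings, or they are marked seats at distance 3. So $s\ge2$ and the closest distance is 2 or 3.

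Finally, suppose one good frame has marked siblings. If $q\ge3$, every good frame has marked siblings at depth $i$. If $q=2$, their parent roots a branch with two marked seats. Every good frame then has a branch with two marked seats at that depth, and hence has marked siblings. □

An *$N$-protection* of a frame assigns pairwise disjoint sets of at most $N$ unmarked seats to the marked seats. Its value is $\Lambda(F)+\sum g(\tau_{xy})$, summed over marked seats $x$ and seats $y$ assigned to $x$. Let $U(N)$ be the supremum of this value over good frames. The function $U$ is nondecreasing, and $\Lambda^*\le U(N)\le\Lambda^*+s$ by (2). We may thus fix $N\le4M^4$ with
$$U(N+1)\le U(N)+M^{-3}.\tag7$$

**The instance.** Add tokens that list all sites until there are $2m$ tokens. Each site $v$ has a center $z_v$, a number $N'$ of *buffers*, and $s-2$ *residents* with list $\{v\}$. Tokens and residents are called *members*, so there are $sm$ members. Each member has $N$ private *guards*, and there is one padding item. The weights are:

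- $W$ between a center and each member, each guard, and each of its own buffers;
- an additional $P$ between $z_v$ and each member listing $v$;
- 1 between a member and each of its guards, and between twins.

By (2), the unit weights contribute at most $sm\le M^2$ to any gain. Let $n_2$ be the number of twin pairs.

**Proposition 4.** *If a placement exists, then for some $N'\le q^D$ there is a short tree $T_0$ with*
$$G(T_0)\ge m\bigl(U(N)+P\mu s\bigr)+n_2\,g(\delta)-M^{-2}.\tag8$$

*Proof.* Take a good frame with an $N$-protection of value at least $U(N)-M^{-3}$. Unassign all seats deeper than $R$, and delete all vertices deeper than $D$. Replace the subtree at depth $R$ on the center–exit path by a perfect tree of height $R$. Make one of its $M^{40}$ leaves the exit, and use others to give every marked seat exactly $N$ assigned seats. The marked seats are unchanged, and the value drops by at most $Wq^{-R}+sN\cdot4Mq^{-R}\le M^{-3}$.

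Take one copy of this frame per site. Extend the placement so that each site receives exactly two tokens. Put these on marked seats at distance $\delta$, the residents on the other marked seats, and the guards on the assigned seats. Let $N'$ be the number of remaining seats in a copy, and fill them with buffers.

Now take a perfect tree of height $r$, with the padding item attached to its root. Identify the pendant edge of each exit with a different pendant edge of this tree, so that the copies hang from it. Centers are within distance $4R+2r$ of each other. Members and guards are within $2R$ of the center of their copy, and buffers are within $D$. The tree is therefore short. Each copy gains at least $U(N)+P\mu s-2M^{-3}$, and each twin pair gains $g(\delta)$. □

**Proposition 5.** *If a placement exists, every optimal tree $T^*$ of this instance yields one.*

*Proof.* For a member $x$, let $v(x)$ be a site in its list whose center is nearest to $x$. We show that $v(\cdot)$ is a placement of the tokens.

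Rooting $T^*$ at $z_v$ and taking another center as exit gives a frame $F_v$. If that center has depth below $R$, we first replace it by a subtree containing a deep enough exit. Let $A_v$ be the sum of $g(\tau_{z_vx})$ over the leaves $x$ of $T^*$ that are not centers. Then $A_v\le A(F_v)\le A^*$. By (2), (3), and (8),
$$mWA^*-1\le G(T^*)\le W\sum_vA_v+Pm+M^2 ,$$
so $A_v\ge A^*-M^{-23}$ for all $v$.

*Step 1: no member $x$ has $g(\tau_{xz})\ge M^{-10}$ for two centers $z$.* Suppose that $z_u$ and $z_v$ are such centers, and let $i$ be the larger of their distances to $x$. Then $q^{-i}\ge g(i)\ge M^{-10}$, and $j=\tau_{z_uz_v}\le2i-2$.

Take a third center as exit, and let $y$ be the median of the three centers. By symmetry, assume $\tau_{z_uy}\le i-1$. In the frame centered at $z_u$, the neighbor of $y$ toward $z_v$ roots a branch at some depth $e\le i$. Let $\lambda=\max_{j'\ge e}\psi(j')\ge\psi(i)$.

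By (1), the seats of this branch other than $z_v$ contribute at most $\lambda(q^{-e}-q^{-j})$ to $A$. Replace the branch by a perfect tree whose leaves lie at a depth attaining $\lambda$. It now contributes $\lambda q^{-e}$. Hence
$$A^*-A_u\ge\lambda q^{-j}\ge g(i)q^{-i}\ge M^{-20},$$
a contradiction.

*Step 2: every site receives exactly two tokens.* Put
$$\Lambda_v=WA(F_v)+P\sum_{x:\,v(x)=v}\bigl(g(\tau_{z_vx})-\mu\bigr).$$
By Step 1, the weights $P$ between members $x$ and centers other than $z_{v(x)}$ contribute at most $Psm^2M^{-10}\le M^{-2}$. Writing $G_1$ for the gain from the unit weights, we get
$$G(T^*)\le\sum_v\Lambda_v+P\mu sm+M^{-2}+G_1.\tag9$$
Together with (3) and (8), this gives $\sum_v(\Lambda^*-\Lambda_v)\le M^2+1<P\eta/3$.

Now $\Lambda_v\le\Lambda(F_v)\le\Lambda^*$. The first inequality has slack at least $P\eta$ unless the members with $v(x)=v$ are exactly the marked seats of $F_v$. So they are exactly those seats, and $F_v$ is good. These $s$ members are the $s-2$ residents of $v$ and two tokens.

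*Step 3: twins go to the same site.* The guards of the members at $v$ form an $N$-protection of $F_v$. Suppose that $n'$ twin pairs $\{x,x'\}$ have $v(x)\ne v(x')$. For each such pair, $x'$ is an unmarked seat of $F_{v(x)}$ and is not a guard, so we may also assign it to $x$. This produces $(N+1)$-protections. Each other twin pair gains at most $g(\delta)$, by Proposition 3. Thus (9) gives
$$G(T^*)\le m\bigl(U(N+1)+P\mu s\bigr)+M^{-2}+(n_2-n')g(\delta).$$
By (3), (7), and (8), $n'g(\delta)\le3M^{-2}$. Since $g(\delta)\ge g(a)\ge1/M$, we conclude that $n'=0$. □

As $q^D\le m^{1122}$, all parameters, instance sizes, and weights are polynomially bounded. Propositions 2 and 5 complete the proof of Theorem 2. □

## 5 | ON THE $\mathcal{NP}$-HARDNESS OF THE MAX-$(k,f(\tau))$-NDP

**Theorem 3.** *Let $k\ge3$, and let $f:\{2,3,\dots\}\to\mathbb R$ be nondecreasing and not constant on $\{5,6,\dots\}$. Then the Max-$(k,f(\tau))$-NDP is strongly $\mathcal{NP}$-hard.*

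The *core* of a $\Gamma$-tree is the subtree formed by its internal vertices. Its size is determined by $|\Gamma|$, so padding lets us prescribe it. Any tree of maximum degree at most $k$ is a core, in which a vertex of degree $j$ carries $k-j$ items. In this section, the *distance* between two items is the distance between the core vertices carrying them. A pair of unit weight at distance $x$ earns $h(x)=f(x+2)$.

Besides Problem 3, we use graph 3-coloring, 2-coloring of 3-uniform hypergraphs [11, 12], and the following problem [13]. All are $\mathcal{NP}$-complete.

**Problem 4** (Triangularization). Given a square 0–1 matrix, decide whether its rows and columns can be permuted independently so that all entries above the diagonal are zero.

Extending each edge of a graph by a new vertex turns 3-coloring into *rainbow coloring*: given a family of triples, color the elements with three colors so that each triple receives all three.

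From $\varphi$, compute equivalent instances of rainbow coloring, hypergraph 2-coloring, and triangularization. Let $p$ bound the size of $\varphi$, the numbers of elements and triples, and the order of the matrix. A matrix is triangularizable exactly when its rows can be ordered so that the first $i$ have their ones in at most $i$ columns, for all $i$. By adding an identity block, we may thus assume that its order is $p$. In the rest of the section, $\varphi$ is satisfiable.

**A long constant stretch.** We first treat the case in which $h$ stops increasing for a long time.

**Proposition 6.** *If $h(p^{15})=h(p^{17})$, there is an instance whose optimal trees all yield satisfying assignments of $\varphi$.*

*Proof.* Let $b\le p^{15}$ be largest with $h(b)>h(b-1)$. The hypothesis on $f$ gives $b\ge4$. Set $r=\lceil b/2\rceil$. Set $\nu=1$ if $b$ is odd and $k\ge4$, and $\nu=k-1$ otherwise.

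Take three copies of $\varphi$ on disjoint variables, with $n_v$ variables and $n_c$ clauses in all. Create one item per clause, and $q$ *layers* of $m$ items each. Here $m=2n_v+\nu n_c$, increased by $(k-2)(2n_v-1)$ *spare* items when $b$ is even.

Layer 1 contains items $x_1,x_2$ for each variable $x$, and $\nu$ *dummies* for each clause. Layer 2 contains items $x'_1,x'_2$ for each variable $x$. Associate the two positive occurrences of $x$ with the pairs $x_1x_1'$ and $x_2x_2'$, and the two negative occurrences with $x_1x_2'$ and $x_2x_1'$. Give weight 1 to the following *conflicts*:

- two items of the same layer;
- $x_i$ and any item of layer 2 other than $x'_1,x'_2$;
- a clause item and any item of layer 1 or any primed item, except its own dummies and the six items associated with its occurrences.

Pad so that the core has $mr$ vertices if $b$ is odd, and $mr+(m-1)/q$ vertices if $b$ is even. This is less than $p^{17}$. So if some tree has all conflicts at distance at least $b$, then every optimal tree does.

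*Such a tree exists.* Take $m$ *legs*, each a path on $r$ vertices from a *tip* to a *base*. Put one item of each layer at every tip, with the pairs of true occurrences together. Each clause chooses the leg of one of its true occurrences, and its item goes on the neighbor of that tip. Join the bases as follows.

- If $b$ is odd and $k=3$, form a path in which each chosen base lies between the two dummy bases of its clause.
- If $b$ is odd and $k\ge4$, form a path of the unchosen bases, and attach each chosen base to the dummy base of its clause.
- If $b$ is even, join each chosen base and the $k-1$ dummy bases of its clause to a new vertex. These groups and the unchosen variable legs are $2n_v$ pieces. Chain them using $2n_v-1$ new vertices, each also joined to $k-2$ spare bases. The two chain links of a group use different dummy bases.

Tips are at distance at least $b$ from each other. A clause item is at distance less than $b$ only from its chosen tip and its dummy tips. Thus all conflicts are at distance at least $b$.

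*Every such tree yields a satisfying assignment.* The balls of radius $r-1$ around the items of one layer are disjoint, and each has at least $r$ vertices. If $b$ is even, they are also pairwise nonadjacent. Contracting them then shows that the number $e$ of other core vertices satisfies $m+e-1\le ke$.

The size of the core forces equality in all these bounds. So the balls are legs that meet the rest of the core only through their bases, and each other vertex is adjacent to $k$ bases. The tips are exactly the leaves of the core. This holds for every layer, so each tip carries one item from each layer and nothing else. In particular, the pairing of $x_1,x_2$ with $x'_1,x'_2$ defines a truth assignment.

Every core vertex other than a tip is at distance less than $b$ from at least $\nu+1$ tips. The only exception occurs for odd $b$ and $k=3$, on the two end legs of the path of bases. Each end leg carries a dummy of at most one clause. Hence all but at most two clause items are at distance less than $b$ from a tip carrying none of their own dummies. By the conflicts, this tip carries the pair of one of the clause's occurrences, so the clause is satisfied. One of the three copies of $\varphi$ is therefore satisfied entirely. □

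**Steep and moderate growth.** Assume now that $h(x_0+1)>h(x_0)$ for some integer $x_0\in[p^{15},p^{17})$. Set $X=100x_0$ and $\bar h(x)=h(\lfloor x\rfloor)-h(x_0)$. Let $t\in(x_0,X]$ maximize $\Delta=h(t)-h(t-1)$, so that $\bar h(X)\le X\Delta$. Define
$$\Phi(L)=\max\{h(a+b)+h(a+c)+h(b+c):a,b,c\in\mathbb Z_{\ge0},\ a+b+c=L\}.$$
The function $\Phi$ is nondecreasing. It bounds the earnings of three items that span at most $L$ core edges.

**Proposition 7.** *At least one of the following holds.*

*(i) We have $t\ge X/10$, and some integer $K\ge1$ with $pK\le0.45t$ satisfies*
$$\bar h(t-(p-2)K)>X^3\,\bar h(t-(p-1)K).$$

*(ii) There are an integer $L\in(x_0,X]$ and a real $\lambda>0$ such that, for all integers $0\le u\le1000p^4$,*
$$\Phi(L+u)\le\Phi(L)+2\lambda u,\qquad\Phi(L-u)\le\Phi(L)-\lambda u/2.$$

*Proof.* Suppose (i) fails. We first find $y\in[X/20,0.6X]$ with
$$\bar h(1.6y)\le2^{\sqrt X}\,\bar h(y).\tag{10}$$
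If $t<X/10$, take $y=X/2$, since $\bar h(X)\le X\Delta\le X\bar h(y)$.

Otherwise, for $z\in[0.04t,0.4t]$, take $K=\lfloor z/(p-2)\rfloor$. Then $pK\le0.45t$, $(p-2)K\le z$, and $(p-1)K\ge z+t/(30p)$. Hence
$$\bar h(t-z)\le X^3\,\bar h\bigl(t-z-t/(30p)\bigr).$$
At most $11p$ applications give $\bar h(0.96t)\le X^{33p}\bar h(0.6t)$, so $y=0.6t$ satisfies (10).

Put $S(L)=\Phi(L)-3h(x_0)$, so that $S(L)\le3\bar h(L)$. For $L_1=3\lceil y/2\rceil$ and $L_2=\lfloor1.6y\rfloor$, we have $S(L_1)\ge3\bar h(y)>0$, and thus $S(L_2)\le2^{\sqrt X}S(L_1)$.

Let $\rho=1+X^{-1/3}$, and let $L$ maximize $S(L)\rho^{-L}$ over $\{0,\dots,L_2\}$. Then $S(L)>0$, so $L>x_0$. Also $\rho^{L-L_1}\le2^{\sqrt X}$, so $L\le L_1+X^{5/6}\le L_2-1000p^4$. For the stated values of $u$, maximality gives $S(L\pm u)\le S(L)\rho^{\pm u}$. Since $u(\rho-1)\le1/2$, statement (ii) follows with $\lambda=(\rho-1)S(L)$. □

The next construction uses the idea from [2] of forcing a caterpillar with one heavy pair.

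**Proposition 8.** *In case (i), there is an instance whose optimal trees all yield triangularizations.*

*Proof.* Represent each row and each column by $(k-2)K$ items. Give weight 1 to a row item and a column item when the corresponding entry is zero, and let $E$ be the set of these pairs. Add two items with mutual weight $X^4$, and pad so that the core has $t$ edges. Note that $|E|+1\le X^3$.

Call a tree *stretched* if the heavy pair is at distance $t$. Its core is then a path, and each core vertex carries $k-2$ other items, which we call *ordinary*. Put $x=t-(p-1)K$. Let $\Psi$ be the sum of $\max\{h(\text{distance})-h(x),0\}$ over all pairs of ordinary items. It is the same for all stretched trees. Set
$$Z=X^4h(t)+\Psi+|E|\,h(x_0).$$

Given a triangular form, lay out rows $1,\dots,p$ from the left end of the path and columns $p,\dots,1$ from the right end, using $K$ core vertices for each. Items of row $i$ and column $j$ are at distance at most $t-(p-1+i-j)K$. So every ordinary pair at distance greater than $x$ comes from an entry with $i<j$, and belongs to $E$. All pairs of $E$ are at distance at least $t-2pK\ge x_0$. This tree has value at least $Z$.

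Conversely, consider any tree of value at least $Z$. It is stretched, because $X^4\Delta>|E|\,\bar h(t)$. If an ordinary pair at distance at least $x+K$ were missing from $E$, the value would be at most
$$X^4h(t)+\Psi-\bigl(h(x+K)-h(x)\bigr)+|E|\,h(x),$$
which is less than $Z$ by (i). Thus two ordinary items form a pair of $E$ whenever their offsets from opposite ends of the path sum to at most $(p-2)K$.

Up to reflection, the ordinary items with offset at most $(p-2)K$ are therefore row items on the left and column items on the right. Order the rows by first appearance from the left, and the columns by first appearance from the right. For $i,j\le p-1$, the $i$th row appears by offset $(i-1)K$, and the $j$th column by offset $(j-1)K$. Their entry is thus zero whenever $i+j\le p$. Reversing the column order gives a triangular form. □

Placing three color classes far apart in a tree, as we do next, goes back to the reduction of Fiorini and Joret [4].

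**Proposition 9.** *In case (ii), there is an instance whose optimal trees all yield rainbow colorings, or one whose optimal trees all yield hypergraph 2-colorings.*

*Proof.* For either family of triples, take the elements as items, and let $d_{ij}$ count the triples containing both $i$ and $j$. The objective is then the sum of the earnings of the triples.

We start with an observation used in both cases. Pad so that the core has $L+e$ edges, where $0\le e\le123p^3$. Suppose some tree lets every triple earn at least $\Phi(L)-\lambda e'$, where $e'\in\{0,6p^2\}$. No triple can earn more than $\Phi(L)+2\lambda e$. So in an optimal tree every triple earns at least
$$\Phi(L)-\lambda p(e'+2e).\tag{11}$$
By (ii), every triple spans all but at most $\sigma=e+2p(e'+2e)\le630p^4$ core edges.

Let $A$ and $B$ be the ends of a longest path in the core. Its length is at least $\frac23(L-\sigma)>4\sigma$. Each triple spans one of the first $\sigma+1$ edges of this path, so it has an item on the side of that edge containing $A$. As the path is longest, this item is within $2\sigma$ of $A$. Likewise, each triple has an item within $2\sigma$ of $B$.

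Set $\kappa=60p^2$ and distinguish two cases.

*Case 1: $2h(L+3p)+h(\kappa)<\Phi(L)-6\lambda p^2$.* Use the rainbow instance, with $e=3p$ and $e'=0$. Let $a,b,c$ attain $\Phi(L)$, and take as core three paths of lengths $a+p$, $b+p$, $c+p$ with a common end. Put each color class on the last $p$ vertices of one path. Every triple earns at least $\Phi(L)$, so the observation applies.

In an optimal tree, (11) and the case hypothesis force the items of each triple to be at pairwise distances greater than $\kappa\ge4\sigma$. Hence exactly one of them is within $2\sigma$ of $A$, exactly one is within $2\sigma$ of $B$, and exactly one is elsewhere. This is a rainbow coloring.

*Case 2: $2h(L+3p)+h(\kappa)\ge\Phi(L)-6\lambda p^2$.* Use the 2-coloring instance, with $e=3p+2p\kappa$ and $e'=6p^2$. Take a path as core, and put the two color classes at offsets $0,\kappa,2\kappa,\dots$ from opposite ends. Every triple earns at least $2h(L+3p)+h(\kappa)$, so the observation applies. In an optimal tree, the items within $2\sigma$ of $A$ and the remaining items form a proper 2-coloring. □

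All parameters and weights are polynomially bounded in $p$. Propositions 6–9 therefore prove Theorem 3. □

## 6 | CONSEQUENCES FOR EXPONENTIAL, NONINCREASING, AND FIXED-TREE VARIANTS

**On the complexity of the Max-$(k,\beta^\tau)$-NDP.** Theorem 3 answers the question of [2]. For these objectives the proof also gives a many-one reduction.

**Theorem 4.** *For every $k\ge3$ and every real $\beta>1$, the Max-$(k,\beta^\tau)$-NDP is strongly $\mathcal{NP}$-hard. For rational $\beta$, its decision version is $\mathcal{NP}$-complete, even with polynomially bounded integer weights $d_{ij}$.*

*Proof.* The first statement is a case of Theorem 3. For the second, membership in $\mathcal{NP}$ is clear. Take $x_0=p^{15}$, $t=X$, and $K=\lfloor X/(10p)\rfloor$. Since $\bar h(x+K)\ge\beta^K\bar h(x)$ and $\beta^K>X^3$, case (i) holds. By the proof of Proposition 8, the value $Z$ is attainable exactly when the matrix is triangularizable. This value can be computed in polynomial time. □

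**On nonincreasing objectives.** Replacing $f$ by $-f$ exchanges minimization and maximization. By Theorems 2 and 3, both are therefore strongly $\mathcal{NP}$-hard for every $k\ge3$ and every monotone $f$ that is not constant on $\{5,6,\dots\}$.

**On the complexity of the fixed-tree problems.** In these variants the solution must be isomorphic to a given $\Gamma$-tree. The next result extends the linear cases in [2] and the $\mathcal{NP}$-hardness of the fixed-tree BMEP [5].

**Theorem 5.** *For every $k\ge3$ and every strictly monotone $f$, the fixed-tree Min- and Max-$(k,f(\tau))$-NDP are strongly $\mathcal{NP}$-hard.*

*Proof.* For minimization with increasing $f$, apply Proposition 1 to $B_H$, where $\ell$ is least with $q^\ell>2m+2$ and $H=\ell+r+1$. On a fixed tree, $\sum_{\{i,j\}}f(\tau_{ij})$ is constant, so replacing each $d_{ij}$ by $\max d-d_{ij}$ exchanges minimization and maximization. Negation handles decreasing $f$. □
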